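# Fast Sampling of Spanning Trees of Rapidly Mixing Directed Graphs by Truncating Wilson's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson's algorithm samples a spanning tree of a strongly connected digraph with root $s$ in $K+H_s$ expected random-walk steps, where $K$ is Kemeny's constant and $H_s$ is the walk centrality of $s$. When the root is part of the sample, the cost averages to $2K$. We show that half of this cost can be avoided on rapidly mixing digraphs, with no loss of exactness. Let $\kappa$ be Seneta's condition number, which is at most the mixing time of the lazy walk. Given any integer $l\ge\sqrt{\kappa K}$, our algorithm forbids erased loops longer than $l$ and returns an exactly distributed tree with a random root. It takes $(1+o(1))K$ expected steps whenever $\sqrt{\kappa K}=o(l)$ and $l=o(K)$. The length of its accepted run, minus $l$, is an unbiased estimator of the $l$-truncated series for $K$. The leading constant and the condition $\kappa=o(K)$ are both best possible for exact samplers that discover edges through random-walk steps. The result is asymptotic, with large constants in the lower-order terms, so we also analyze a simple approximate variant.

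## 1 Introduction

Kemeny's constant $K$ is the expected time for a random walk to reach a target drawn from the stationary distribution. It is a standard measure of network connectivity, and it also governs the cost of sampling spanning trees by loop-erased random walks [2, 3].

Xia and Zhang [1] proposed two Monte Carlo estimators of $K$ for digraphs. ImprovedMC counts the returns of walks truncated at length $l$, and so estimates a truncated sum $K^{(l)}$. TreeMC counts the steps of Wilson's algorithm with a root $s$. That count has mean $K+H_s$, so the walk centrality $H_s$ has to be estimated separately and subtracted.

The subtracted term can be half of the work. On a vertex-transitive graph, $H_s=K$ for every root. On any strongly connected digraph, $H_s$ averages to $K$ when $s$ is distributed as the root of a random spanning tree. Comparing the two estimators suggests a question:

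*Can Wilson's algorithm itself be truncated, so that it never pays for $H_s$ and still returns an exactly distributed tree?*

We answer it positively for rapidly mixing digraphs, provided that the algorithm may choose the root. Let $\kappa$ be the mixing parameter defined in Section 2.3, and let $W=\sqrt{\kappa K}$. Our contributions are as follows.

- We propose TruncTree, which is exact whenever its truncation length satisfies $l\ge W$. For $C_0W\le l\le K$, with $C_0$ an absolute constant, it takes $K+O(l+KW/l)$ expected steps. Its accepted run has mean length exactly $K^{(l)}+l$, which links the two estimators of [1].
- We analyze StopTree, which simply stops the first walk of Wilson's algorithm at a geometric time. With a suitable stopping rate, its total variation error vanishes when $\kappa=o(K)$. Both analyses rest on a new bound for the time needed to hit a loop-erased path, valid for every finite irreducible chain.
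- We show that exact samplers in the step model of Section 4.3 need at least $K+\kappa$ expected steps. In that model, the cost $(1+o(1))K$ is therefore attainable if and only if $\kappa=o(K)$.

To our knowledge, no exact sampler with leading constant below $2$ was known for general rapidly mixing digraphs. Forgetting the root gives an exact uniform spanning tree of an undirected graph. With a suitable $l$, this asymptotically halves the step count of Wilson's algorithm on hypercubes, vertex-transitive expanders, and tori of fixed dimension at least two. All results are theoretical, and we report no experiments.

## 2 Preliminaries

### 2.1 Notations

For a matrix $\mathbf P$ and a node set $A$, the submatrix $\mathbf P_{-A}$ omits the rows and columns in $A$. Subscripts are applied before powers. We write $\mathbf e_i$ for a unit vector, $\operatorname{osc}f=\max f-\min f$, and $a^+=\max(a,0)$. Constants hidden in $O(\cdot)$ are absolute.

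| Notation | Description |
|---|---|
| $K$, $K^{(l)}$ | Kemeny's constant and its $l$-truncated sum |
| $\kappa$, $W$ | The mixing parameter, and $\sqrt{\kappa K}$ |
| $h(A)$ | The largest expected time to hit $A$ from a node |
| $\mathbf M_A$ | The matrix $(\mathbf I-\mathbf P_{-A})^{-1}$ |
| $\mu$ | The law of a random spanning tree, root included |

### 2.2 Graph, Random Walk and Spanning Tree

Let $G=(V,E)$ be a finite strongly connected digraph with $n\ge2$ nodes. Self-loops, parallel edges and periodicity are allowed. Each edge has a probability $w(e)>0$, and these sum to one over the out-edges of each node. A *step* draws one out-edge of a chosen node. We denote the transition matrix by $\mathbf P$ and its stationary distribution by $\pi$.

A *$q$-walk* is a random walk whose number of steps is independent of its trajectory and equals $k\ge0$ with probability $q(1-q)^k$.

A spanning tree $T$ is directed towards its root and has weight $w(T)=\prod_{e\in T}w(e)$. We sample from $\mu(T)=w(T)/Z$, where $Z$ is the total weight of all spanning trees with all roots. By the Markov chain tree theorem, the root has law $\pi$.

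The *loop-erased path* $\gamma_t$ of a walk evolves as follows. If the walker moves to a node outside the path, that node is appended. Otherwise the path is cut back to that node. This process can start from any self-avoiding path, with the walker at its last node.

### 2.3 Hitting Time and Kemeny's Constant

Let $\mathbf F$ be the group inverse of $\mathbf I-\mathbf P$. The hitting times are $H_{ij}=(\mathbf F_{jj}-\mathbf F_{ij})/\pi_j$, and the walk centrality is $H_s=\sum_i\pi_iH_{is}$. For every node $i$,

$$K=\sum_j\pi_jH_{ij}=\sum_s\pi_sH_s=\operatorname{Tr}\mathbf F .$$

With this convention $K\ge(n-1)/2$ [7]. The truncated sum of [1] is

$$K^{(l)}=\sum_{k=0}^{l}\bigl(\operatorname{Tr}\mathbf P^k-1\bigr).$$

We also use

$$\kappa=\max_{i,j}\frac12\sum_v|\mathbf F_{iv}-\mathbf F_{jv}|,\qquad K^*=\sum_i\pi_i\max_jH_{ji}=\sum_i\operatorname{osc}(\mathbf F\mathbf e_i).$$

The quantity $\kappa$ is Seneta's condition number [6]. It is at most the total variation mixing time $t_{\rm mix}$ of the lazy walk. Indeed, the lazy walk has fundamental matrix $2\mathbf F$, and the distances between its laws from two starting nodes sum to at most $2t_{\rm mix}$ over time.

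### 2.4 Existing Methods

#### 2.4.1 Wilson's algorithm

Fix an order on $V$. The *completion* of a self-avoiding path $\gamma$ starts with $\gamma$ as the current tree. It repeatedly walks from the first uncovered node until it hits the tree, and adds the loop-erased path as a new branch.

Wilson's algorithm [2] completes a single node $s$. It takes $\operatorname{Tr}\mathbf M_{\{s\}}=K+H_s$ expected steps [1, 2, 4]. Sampling from $\mu$ in this way costs $2K$, even if a root with law $\pi$ is supplied for free. The variant that finds its own root takes $O(K)$ steps [2, 3].

#### 2.4.2 Starting from a larger tree

Nunes, Iacobelli and Figueiredo [5] accelerate Wilson's algorithm on undirected graphs by starting from a suitable random subtree. Their examples include complete graphs and edge-transitive graphs. For the hypercube they report a saving of 25%, supported by simulation and a conjecture. They leave the construction of initial trees for other graphs open.

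## 3 Theoretical Results

### 3.1 Approximation by Truncated Sums

We first bound the deviation of occupation times from stationarity.

**Lemma 3.1.** *We have $K+\kappa\le K^*\le2K$. For any initial law, function $f$, and randomized stopping time $\sigma$ of finite mean, the walk $X$ satisfies*

$$\Bigl|\mathbb E\sum_{k<\sigma}f(X_k)-\pi(f)\,\mathbb E\sigma\Bigr|\le\operatorname{osc}(\mathbf Ff)\le\kappa\operatorname{osc}f.\tag{1}$$

*Moreover, $1/2\le\kappa\le W\le K\le n\kappa$.*

*Proof.* Averaging $H_{ji}\le H_{js}+H_{si}$ over $s\sim\pi$ gives $H_{ji}\le K+H_i$, so $K^*\le2K$. For any nodes $u,v$,

$$K^*\ge\sum_i\pi_i\max(H_{ui},H_{vi})=K+\frac12\sum_i|\mathbf F_{ui}-\mathbf F_{vi}|.$$

This gives $K^*\ge K+\kappa$, and hence $\kappa\le W\le K$.

The process $(\mathbf Ff)(X_t)+\sum_{k<t}(f(X_k)-\pi(f))$ is a martingale with bounded increments. Optional stopping gives the first inequality in (1). The second follows from the definition of $\kappa$, since the rows of $\mathbf F$ sum to zero. It also gives $K\le K^*\le n\kappa$.

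Finally, start at a node $i$ with $\pi_i\le1/2$, and take $f=\mathbf e_i$ and $\sigma=1$ in (1). This gives $\kappa\ge1/2$. ∎

The next lemma collects the trace estimates that we need.

**Lemma 3.2.**

*(a) For integers $0\le a\le a'$, we have $\bigl|\sum_{j=a}^{a'}(K^{(j)}-K)\bigr|\le2W^2$.*

*(b) For an integer $l\ge W$, we have $|K^{(l)}-K|\le3l$ and $\sum_{k\le l}k\operatorname{Tr}\mathbf P^k\le10l^2$.*

*(c) For a nonempty set $A$, we have $\operatorname{Tr}\mathbf M_A^2\le2h(A)^2+3W^2$ and $\operatorname{Tr}\mathbf M_A\le K+O(W+h(A))$.*

*Proof.* (a) Summing $\mathbf P^k-\mathbf 1\pi^\top=\mathbf P^k(\mathbf I-\mathbf P)\mathbf F$ over $k\le j$ gives $K^{(j)}-K=-\operatorname{Tr}(\mathbf P^{j+1}\mathbf F)$. Apply (1) to $f=\mathbf F\mathbf e_i$, which has $\pi(f)=0$. This bounds $|\sum_{j=a}^{a'}(\mathbf P^{j+1}\mathbf F)_{ii}|$ by $\kappa\operatorname{osc}(\mathbf F\mathbf e_i)$. The sum over $i$ is $\kappa K^*\le2W^2$.

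(b) The sequence $K^{(j)}+j$ is nondecreasing. Thus $K^{(l)}\ge K^{(j)}-l$ for $1\le j\le l$, and $K^{(l)}\le K^{(j)}+l$ for $l\le j<2l$. Averaging over each range and using (a) gives the first bound.

Let $\mathbf Q=\sum_{k=0}^l\mathbf P^k$. The function $f=\mathbf Q\mathbf e_i$ takes values in $[0,\mathbf Q_{ii}]$ and has $\pi(f)=(l+1)\pi_i$. By (1), and since $\operatorname{Tr}\mathbf Q\le K+5l$,

$$\sum_{k\le l}k\operatorname{Tr}\mathbf P^k\le\operatorname{Tr}\mathbf Q^2\le(l+1)^2+\kappa\operatorname{Tr}\mathbf Q\le10l^2 .$$

(c) Write $h=h(A)$ and $\mathbf M=\mathbf M_A$, extended by zero on $A$. Apply (1) to the walk from $i$ stopped on $A$. Taking $f=\mathbf e_i$ and summing over $i$ gives $\operatorname{Tr}\mathbf M\le h+2K$. Taking $f=\mathbf M\mathbf e_i$, whose values lie in $[0,\mathbf M_{ii}]$, gives

$$\operatorname{Tr}\mathbf M^2\le h^2+\kappa(h+2K)\le2h^2+3W^2 .$$

Now put $l=\lceil W+h\rceil$ and split $\operatorname{Tr}\mathbf M=\sum_{k\ge0}\operatorname{Tr}\mathbf P_{-A}^k$ at $l$. This gives $\operatorname{Tr}\mathbf M\le K^{(l)}+l+\operatorname{Tr}\mathbf M^2/l$, and (b) finishes the proof. ∎

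### 3.2 A Truncated Form of Wilson's Theorem

Whenever the walker returns to a node $v$ on its current loop-erased path, it closes an *excursion* of $v$. This is the entire part of the walk since its previous visit to $v$.

Number the excursions of $v$ from the time it last joined the path. The $r$-th excursion opens a new *loop* at $v$ with probability $1/r$, independently of everything else. Otherwise it is appended to the latest loop at $v$. The length $|\lambda|$ of a loop $\lambda$ is its number of steps. When $v$ is erased, its loops are forgotten, since they now lie inside one excursion of an earlier node.

A walk, together with these decisions, is *admissible* if none of its present loops is longer than $l$. An inadmissible walk stays inadmissible, because a long loop can only persist, grow, or be absorbed into a longer one. Every walk of at most $l$ steps is admissible.

Fix a starting node $x$. A *run* is an arbitrary finite walk from $x$, followed by a completion of its loop-erased path. Its output is a tree rooted at the end of the first walk. It is admissible if all its walks are.

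The *weight* of a walk or run is the product of the probabilities of its steps and loop decisions. There is no factor for ending the first walk.

**Theorem 3.3.** *For every spanning tree $T$ and numbers $y_1,y_2,\dots\in[0,1]$,*

$$\sum_{\text{runs with output }T}\text{weight}\cdot\prod_{\text{loops }\lambda}y_{|\lambda|}=w(T)\exp\Bigl(\sum_{k\ge1}\frac{y_k}{k}\operatorname{Tr}\mathbf P^k\Bigr),\tag{2}$$

*where both sides may be infinite. Furthermore:*

*(a) Choose an admissible run with probability proportional to its weight. Its tree has law $\mu$. Its number of steps is independent of the tree, with mean $K^{(l)}+l$ and variance $\sum_{k\le l}k\operatorname{Tr}\mathbf P^k$.*

*(b) In the completion of a fixed path $\gamma$, the numbers of loops of each length $k$ are independent Poisson variables with means $\operatorname{Tr}\mathbf P_{-\gamma}^k/k$.*

*Proof.* The tree $T$ determines the branches of the run, and hence the order $v_1,\dots,v_n$ in which nodes appear on them. A run with output $T$ is specified by choosing, for each $j$, a sequence of excursions from $v_j$ avoiding $A_j=\{v_1,\dots,v_{j-1}\}$, grouped into loops. The probabilities of forgotten decisions sum to one.

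Let $f(\xi)$ be the generating function, by length, of the weights of single excursions from $v_j$ avoiding $A_j$. Cramer's rule gives

$$\frac1{1-f(\xi)}=\frac{\det(\mathbf I-\xi\mathbf P_{-A_{j+1}})}{\det(\mathbf I-\xi\mathbf P_{-A_j})}.$$

Taking logarithms,

$$\sum_{r\ge1}\frac{f(\xi)^r}{r}=\sum_{k\ge1}\frac{\xi^k}{k}\bigl(\operatorname{Tr}\mathbf P_{-A_j}^k-\operatorname{Tr}\mathbf P_{-A_{j+1}}^k\bigr).\tag{3}$$

Put $a_r=\sum_ky_k\,[\xi^k]f(\xi)^r$. The grouping into consecutive loops of $r_1,\dots,r_m$ excursions has probability

$$\frac{1}{r_1(r_1+r_2)\cdots(r_1+\dots+r_m)}.$$

By induction on $m$, this expression sums to $1/(r_1\cdots r_m)$ over the $m!$ orderings. The total contribution of $v_j$ is therefore

$$\sum_{m\ge0}\frac1{m!}\Bigl(\sum_{r\ge1}\frac{a_r}{r}\Bigr)^m=\exp\Bigl(\sum_{r\ge1}\frac{a_r}r\Bigr).$$

By (3), the product over $j$ telescopes, which proves (2).

For (a), set $y_k=0$ for $k>l$. Then (2) shows that the tree has law $\mu$ and is independent of the loop counts. These counts are independent Poisson variables with means $\operatorname{Tr}\mathbf P^k/k$ for $k\le l$. The number of steps is $n-1+\sum_\lambda|\lambda|$, which gives the stated moments.

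For (b), take the same product over the nodes outside $\gamma$. The weights of completions are probabilities, so normalizing by the case $y_k\equiv1$ gives the Poisson generating function. ∎

Theorem 3.3 shows that truncation preserves the law of the tree. It remains to sample an admissible run with little waste.

### 3.3 Hitting Time of a Loop-Erased Path

Cut a walk at times $0=S_0\le S_1\le\cdots$ into consecutive $p$-walks, called *blocks*. Block $j$ is the interval $[S_{j-1},S_j]$. A block ends in a set $A$ with probability $p$ times its expected number of visits to $A$. By (1), from any starting node its endpoint is within total variation distance

$$\theta=p\kappa$$

of $\pi$.

Let $c(A)$ be the probability that two consecutive blocks started from $\pi$ visit $A$. Among the nodes of $\gamma_{S_{j-1}}$ visited in block $j$, take the earliest in path order, and let $\beta_j$ be the prefix ending there. Then $\beta_j$ is a prefix of $\gamma_t$ throughout block $j$, and equals $\gamma_t$ at some time in that block.

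**Lemma 3.4.** *If $p\le1/(200W)$, then from any initial path, $\Pr(c(\beta_3)>1/100)\ge1/64$.*

The proof adapts an argument of Lyons, Peres and Schramm [12] and is given in Appendix A.1. We now amplify this constant probability to a tail bound.

**Theorem 3.5.** *Let $q\le1/(200W)$, and let $\gamma$ be the loop-erased path after a $q$-walk, started from any initial path. For every $y>0$,*

$$\Pr(h(\gamma)>y)=O\Bigl(\frac Wy+qW+\frac WK\Bigr).$$

*Proof.* Take $p=1/(200W)$, so that $\theta=W/(200K)$. Put $\delta=\max(1200W/y,\,2\theta)$. If $\delta>1/100$, then $W/y$ is bounded below by a constant and the claim is trivial. So assume $\delta\le1/100$.

Call a path *thin* if its value of $c$ is at most $\delta$. Prefixes of thin paths are thin. Let $B_j$ be the event that $\beta_j$ is thin, or equivalently that $\gamma_t$ is thin at some time in block $j$. By Lemma 3.4,

$$\Pr(B_j\cap B_{j+3})\le\tfrac{63}{64}\Pr(B_j).$$

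Let $\alpha$ be the longest thin prefix of $\gamma_{S_{j-1}}$, possibly empty. On $B_j^c$, this prefix is followed by another node, and the path next becomes thin exactly when the walker visits $\alpha$. Hence $B_j^c\cap B_{j+3}$ requires a visit to $\alpha$ in blocks $j+1$ to $j+3$. Given the history at time $S_{j-1}$, these blocks start within distance $\theta$ of $\pi$. Thus

$$\Pr(B_j^c\cap B_{j+3})\le2\delta+\theta .$$

Adding the two bounds and iterating gives

$$\Pr(B_j)\le(63/64)^{\lfloor(j-1)/3\rfloor}+64(2\delta+\theta).$$

A $q$-walk is a concatenation of $J\ge1$ blocks, where $J$ is an independent geometric variable with success probability $q(1-p)/(p(1-q))\le q/p$. Therefore

$$\Pr(\gamma\text{ is thin})\le192\,q/p+64(2\delta+\theta).$$

If $\gamma$ is not thin, three blocks from any node visit it with probability at least $\delta-\theta\ge\delta/2$. Wald's identity then gives $h(\gamma)\le6/(p\delta)\le y$. This finishes the proof. ∎

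We also need to know that a walk cannot stay admissible for long, whatever its past.

**Lemma 3.6.** *Let $l\ge W$ be an integer, $b=10^5l$ and $\varepsilon=\frac12\cdot10^{-5}$. Any given finite walk is admissible after $b$ further steps with probability at most $1-2\varepsilon$.*

The proof is in Appendix A.2.

## 4 Algorithm Design

### 4.1 Algorithm Based on a Stopped First Walk

The simplest way to avoid searching for a root is to place it where the first walk stops.

> **Algorithm 1: StopTree$(G,q)$**
>
> 1. Run a $q$-walk from $x$, and let $\gamma$ be its loop-erased path.
> 2. Return the completion of $\gamma$.

**Theorem 4.1.** *Let $1/K\le q\le1/(200W)$ and $u=qW$. The output of Algorithm 1 is within total variation distance $O(u\log(1/u))$ of $\mu$. The first walk takes fewer than $1/q$ expected steps. The completion takes at most $K+1/q$ steps, except with probability $O(u\log(1/u))$.*

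*Proof.* Let $N$ be the number of steps of the completion. By Theorem 3.3(b), given $\gamma$ it has mean $\operatorname{Tr}\mathbf M_\gamma$ and variance at most $\operatorname{Tr}\mathbf M_\gamma^2$. Lemma 3.2(c) gives $\mathbb E[(N-K)^+\mid\gamma]=O(W+h(\gamma))$. Integrating the tail in Theorem 3.5, we obtain

$$\Delta:=\mathbb E\min\bigl(1,q(N-K)^+\bigr)=O(u\log(1/u)).$$

This proves the bound on the number of steps.

Put $z=1-q$ and $\phi(z)=\mathbb Ez^N$. A run whose first walk has $L$ steps has probability $qz^L$ times its weight. By (2) with $y_k=z^k$, reweighting the runs by $z^N/\phi(z)$ gives the tree law $\mu$, and

$$\phi(z)=(1-z)z^{n-1}Z\exp\Bigl(\sum_{k\ge1}\frac{z^k}k\operatorname{Tr}\mathbf P^k\Bigr).$$

This formula holds for every $z\in(0,1)$. Differentiating, and using Lemma 3.2(a) with Abel summation,

$$z(\log\phi)'(z)=(1-z)\sum_{j\ge0}z^jK^{(j)}\ge K-2(1-z)W^2 .$$

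Also $\phi(z)\to1$ as $z\to1$, because $\mathbb E[N\mid\gamma]$ is bounded over all $\gamma$. With $a=-\log z\le2q$, integration gives $-\log\phi(z)\ge a(K-2qW^2)$. The total variation error is therefore at most

$$\mathbb E\bigl(1-z^N/\phi(z)\bigr)^+\le\mathbb E\min\bigl(1,(aN+\log\phi(z))^+\bigr)\le2\Delta+4u^2 .\qquad∎$$

### 4.2 Algorithm Based on Truncated Loops

StopTree is biased because geometric stopping penalizes every step of the first walk, including the steps that stay in the tree. Theorem 3.3(a) instead requires a first walk drawn in proportion to its weight among all admissible walks, of all lengths.

#### 4.2.1 Sampling the first walk

We cancel the geometric penalty with a Bernoulli factory.

**Lemma 4.2 (Huber [13]).** *Let $C>1$ and $\varepsilon\in(0,1)$ be known. Given independent coins of unknown bias $s$ with $Cs\le1-\varepsilon$, one can flip a coin of bias exactly $Cs$ using at most $9.5\,C/\varepsilon$ input coins in expectation.*

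The parameters $b$ and $\varepsilon$ below are those of Lemma 3.6.

> **Algorithm 2: FirstWalk$(G,l)$**
>
> 1. Let $\omega$ be the walk of length zero at $x$.
> 2. With probability $\varepsilon$, go to Line 4.
> 3. Let $s$ be the probability that $\omega$ is admissible after $b$ more steps. Flip a coin of bias $s/(1-\varepsilon)$ by Lemma 4.2, using independent trial extensions as input coins. On tails, go to Line 1. On heads, draw fresh $b$-step extensions until one is admissible, append it to $\omega$, and go to Line 2.
> 4. Extend $\omega$ by a uniformly random number of steps in $\{0,\dots,b-1\}$. If it is admissible, return it. Otherwise go to Line 1.

**Lemma 4.3.** *If $l\ge W$, Algorithm 2 returns each admissible walk with probability proportional to its weight, in $O(l)$ expected steps. If also $l\le K$, its loop-erased path $\gamma$ satisfies $\Pr(h(\gamma)>y)=O(W/y)$ for $0<y\le l$.*

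*Proof.* Lemma 3.6 gives $s/(1-\varepsilon)\le1-\varepsilon$, so Lemma 4.2 applies. Lines 2 and 3 append a particular admissible extension of weight $a$ with probability

$$(1-\varepsilon)\cdot\frac{s}{1-\varepsilon}\cdot\frac as=a .$$

Hence one pass from Line 1 returns each admissible walk with probability $\varepsilon/b$ times its weight. The total weight $\Omega$ of admissible walks exceeds $l$, so a pass succeeds with probability at least the constant $\varepsilon l/b$.

A pass executes Line 3 at most $1/\varepsilon$ times in expectation. Each execution uses $O(1)$ trial extensions in expectation for the factory. The search after heads adds at most $\frac{s}{1-\varepsilon}\cdot\frac1s$ more. The expected total is therefore $O(b)=O(l)$ steps.

For the last claim, write the desired probability in terms of an ordinary walk from $x$:

$$\frac1\Omega\sum_{t\ge0}\Pr\bigl(\text{admissible at time }t,\ h(\gamma_t)>y\bigr).$$

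Split time into periods of length $b$. The walk is admissible at time $jb$ with probability at most $(1-2\varepsilon)^j$. For $q=1/(2b)$, we have $q(1-q)^t\ge1/(4b)$ whenever $t<b$. By Theorem 3.5, given any past, a period contains $O(bW/y)$ times with $h(\gamma_t)>y$ in expectation. Summing over $j$ and dividing by $\Omega>l$ proves the claim. ∎

#### 4.2.2 The exact sampler

> **Algorithm 3: TruncTree$(G,l)$**
>
> 1. Let $\omega$ be the output of FirstWalk$(G,l)$, with loop-erased path $\gamma$.
> 2. Run the completion of $\gamma$. As soon as a loop is longer than $l$, abort and go to Line 1.
> 3. Return the tree $T$ and $\hat K=N-l$, where $N$ counts the steps of $\omega$ and of its completion.

**Theorem 4.4.** *Let $l\ge W$ be an integer.*

*(a) Algorithm 3 halts almost surely, and $T$ has law exactly $\mu$.*

*(b) We have $\mathbb E\hat K=K^{(l)}$ and $\mathbb E(\hat K-K)^2\le19l^2$.*

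*(c) There is an absolute constant $C_0$ such that, if $C_0W\le l\le K$, the expected number of steps, including all discarded ones, is at most*

$$K+O\Bigl(l+\frac{KW}{l}\Bigr).$$

*Proof.* By Lemma 4.3, one attempt produces each admissible run with probability equal to its weight divided by $\Omega$. Its success probability $\rho$ is positive by (2), and the accepted run has the law in Theorem 3.3(a). This proves (a). Together with Lemma 3.2(b), it also proves (b).

For (c), we first bound the probability of aborting. By Theorem 3.3(b) and Lemma 3.2(c), given $\gamma$ it is at most

$$\sum_{k>l}\frac{\operatorname{Tr}\mathbf P_{-\gamma}^k}{k}\le\frac{\operatorname{Tr}\mathbf M_\gamma^2}{l^2}\le\frac{2h(\gamma)^2+3W^2}{l^2}.$$

It is also at most one. Lemma 4.3 therefore gives

$$1-\rho\le\frac{3W^2}{l^2}+\frac4{l^2}\int_0^l y\Pr(h(\gamma)>y)\,dy=O(W/l).\tag{4}$$

Next we bound the expected cost of one attempt. Line 1 costs $O(l)$. Let $U$ count the steps in the branches of Line 2 that finish without aborting. Each such step is a tree edge, or lies in a loop of length at most $l$, in the completion obtained by never aborting. Hence

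$$\mathbb EU\le n-1+\sum_{k=1}^l\operatorname{Tr}\mathbf P^k=K^{(l)}+l\le K+4l .$$

It remains to bound the number $D$ of steps in the branch that aborts, with $D=0$ if there is none. Let $D_j$ count the steps executed in branch $j$. By Lemma 3.6, a running branch finishes or aborts within its next $b$ steps with probability at least $2\varepsilon$. Thus $\mathbb E[D_j^2\mid D_j>l]=O(l^2)$, and so $\mathbb ED_j^2=O(l)\,\mathbb E\min(D_j,l)$.

Since $\sum_j\min(D_j,l)\le U+l$, we get $\sum_j\mathbb ED_j^2=O(lK)$. By Cauchy–Schwarz and (4),

$$\mathbb ED\le\Bigl((1-\rho)\sum_j\mathbb ED_j^2\Bigr)^{1/2}=O(\sqrt{KW})=O(l+KW/l).$$

One attempt therefore costs at most $K+O(l+KW/l)$. By Wald's identity, the total is the cost of one attempt divided by $\rho$. For $C_0$ large enough, (4) gives $1/\rho=1+O(W/l)$, which proves (c). ∎

When $\kappa/K$ is sufficiently small, the choice $l=\lceil K^{3/4}\kappa^{1/4}\rceil$ gives the cost bound

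$$K\bigl(1+O((\kappa/K)^{1/4})\bigr).$$

Precise knowledge of $K$ is unnecessary, since any $l$ with $W=o(l)$ and $l=o(K)$ gives $(1+o(1))K$. For example, suppose only an upper bound $\bar\kappa=o(\sqrt n)$ on $\kappa$ is known. Then $l=\lceil\bar\kappa^{1/2}n^{3/4}\rceil$ works for large $n$, because $(n-1)/2\le K\le n\kappa$.

### 4.3 Optimality of the Leading Term

In the *step model*, a sampler knows $V$ and repeatedly requests a step from a node of its choice. Edges, including parallel ones, are distinguishable. The sampler can output only edges that its steps have returned. Wilson's algorithm and Algorithms 1 and 3 are of this form.

**Theorem 4.5.** *Suppose a sampler in the step model is exact on every digraph whose transition matrix lies in some neighborhood of $\mathbf P$. Then it takes at least $K^*\ge K+\kappa$ expected steps on $G$.*

*Proof.* For each node $i$, choose $j(i)$ maximizing $H_{ji}$. Form $G_q$ by multiplying all edge probabilities by $1-q$ and adding a new edge $i\to j(i)$ of probability $q$ at every node.

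We use the forest formula for hitting times [8, 9]. It states that the two-tree spanning forests of $G$ in which $i$ is a root and $j$ lies in the other tree have total weight $Z\pi_iH_{ji}$. For $j=j(i)$, these are exactly the forests that the new edge at $i$ completes to a tree. Hence a random tree of $G_q$ contains a new edge with probability $qK^*+o(q)$ as $q\to0$.

Let $N$ be the sampler's number of steps on $G$. On $G_q$, it sees a new edge with probability $1-\mathbb E(1-q)^N\le q\,\mathbb EN$. It must see such an edge in order to output one. Dividing by $q$ and letting $q\to0$ gives $\mathbb EN\ge K^*$. Lemma 3.1 finishes the proof. ∎

Since $W$ is continuous in $\mathbf P$, TruncTree with $l>W$ is exact on a neighborhood of $\mathbf P$. Theorems 4.4 and 4.5 therefore combine as follows.

**Corollary 4.6.** *A sequence of strongly connected digraphs admits samplers in the step model, each exact on a neighborhood of its digraph and using $(1+o(1))K$ expected steps on it, if and only if $\kappa=o(K)$.*

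## 5 Related Work

**Loop soups.** It is known that the loops erased by Wilson's algorithm, after random regrouping, form a Poisson process [10, 11]. Theorem 3.3(b) is this fact, and (2) is a version of the same computation with a free root. The rule with probability $1/r$ is the Feller coupling for the cycles of a random permutation. Our contribution is to condition on the absence of long loops and to sample the resulting runs efficiently.

**Geometry of loop-erased walks.** The exchangeability and second-moment argument in Lemma 3.4 is due to Lyons, Peres and Schramm [12]. Capacities of loop-erased walks have been studied on high-dimensional undirected graphs [17, 18]. Theorem 3.5 needs neither reversibility nor a nearly uniform stationary distribution. Avena et al. [16] showed that on the complete graph, the forest generated by $q$-walks begins to connect typical pairs of nodes at $q\asymp n^{-1/2}$. This matches our scale $1/W$.

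**Exact simulation.** Bernoulli factories were used to sample stationary regenerative processes by Asmussen, Glynn and Thorisson [14] and by Lee, Doucet and Łatuszyński [15]. Algorithm 2 applies this idea, with Lemma 3.6 supplying the uniform regeneration bound.

**Other access models.** Given the full weighted edge list of an undirected graph, spanning trees can be sampled in almost-linear time, for example by Schild's algorithm [19]. Such methods are outside the step model, and Theorem 4.5 does not apply to them.

## 6 Conclusion

We showed that the truncation used in series estimators of Kemeny's constant can be applied to Wilson's algorithm without changing the law of its tree. With a free root, $\kappa=o(K)$ and a suitable truncation length, TruncTree reduces the expected number of steps from $2K$ to $(1+o(1))K$. This is optimal in the step model.

Two questions remain open. The first is whether an exact sampler can attain this cost without a valid bound on $\sqrt{\kappa K}$. The second is the true additive overhead, which we have placed between $\kappa$ and $O(K^{3/4}\kappa^{1/4})$ when $\kappa/K$ is small.

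## A Proofs of Lemmas

### A.1 Proof of Lemma 3.4

For each node $v$, let $g(v)$ be the minimum of $\Pr(c(\beta_2)>1/100)$ over initial paths ending at $v$. It suffices to prove $\pi(g)\ge1/32-1/100$. Indeed, using the first block for mixing then gives

$$\Pr(c(\beta_3)>1/100)\ge\pi(g)-\theta\ge\frac1{32}-\frac1{100}-\frac1{200}>\frac1{64}.$$

Draw $X_0\sim\pi$, give it a minimizing initial path, and run $X$ for two blocks ending at $S_1,S_2$. Let $Y$ be an independent stationary walk with two blocks ending at $S_1',S_2'$. Then $\mathbb Ec(\beta_2)=\Pr(Y\text{ visits }\beta_2)$. Define

$$I=\sum_{k\le S_1}\sum_{k'\le S_1'}\frac{\mathbf 1[X_k=Y_{k'}]}{\pi_{X_k}},\qquad\text{so that}\qquad\mathbb EI=p^{-2}.$$

**Second moment.** Let $\mathbf R=(\mathbf I-(1-p)\mathbf P)^{-1}$. In one stationary block, the product of the numbers of visits to $u$ and $v$ has mean at most $(\pi_u\mathbf R_{uv}+\pi_v\mathbf R_{vu})/p$. Thus

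$$\mathbb EI^2\le\frac4{p^2}\sum_{u,v}\mathbf R_{uv}f_u(v),\qquad f_u(v)=\frac{\pi_u\mathbf R_{uv}}{\pi_v}.$$

Here $f_u(v)$ is the expected number of visits to $u$ by a $p$-walk of the time-reversed chain started at $v$. Hence $0\le f_u\le\mathbf R_{uu}$ and $\pi(f_u)=\pi_u/p$.

Applying (1) to $\mathbf e_u$ gives $\operatorname{Tr}\mathbf R\le1/p+2K$. Applying it to $f_u$ gives

$$\mathbb EI^2\le\frac4{p^2}\Bigl(\frac1{p^2}+\kappa\operatorname{Tr}\mathbf R\Bigr)\le\frac8{p^4}.$$

**Intersections that survive erasure.** Fix $k,k'$. Condition on $k\le S_1$, on $k'\le S_1'$, and on histories with $X_k=Y_{k'}$. By memorylessness, the continuations $X[k,S_2]$ and $Y[k',S_2']$ are independent and identically distributed.

Let $i$ and $i'$ be the earliest positions of $\gamma_k$ that these continuations visit, respectively. Both exist, since both continuations start at the last node of $\gamma_k$. By symmetry, $i'\le i$ with probability at least $1/2$. In that case the prefix through position $i'$ survives until $S_2$, so $Y$ visits $\beta_2$.

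Let $I'$ be the part of $I$ coming from pairs with $i'\le i$. Then $0\le I'\le I$ and $\mathbb EI'\ge p^{-2}/2$. By Cauchy–Schwarz,

$$\mathbb Ec(\beta_2)\ge\Pr(I'>0)\ge\frac{(\mathbb EI')^2}{\mathbb EI^2}\ge\frac1{32}.$$

Since $c\le1$, we conclude that $\pi(g)=\Pr(c(\beta_2)>1/100)\ge1/32-1/100$. ∎

### A.2 Proof of Lemma 3.6

Measure time from the end of the given walk, and use blocks with $p=1/(1000l)$. Then $\theta\le1/1000$ and $\Pr(S_3-S_2<5l)\le1/200$.

By Lemma 3.4, with probability at least $1/100$ we have both $c(\beta_3)>1/100$ and $S_3-S_2\ge5l$. Given this, block 4 mixes the walker, and blocks 5 and 6 visit $\beta_3$ with probability at least $1/200$.

Let $v$ be the earliest node of $\gamma_{S_2}$, in path order, that is visited during $[S_2,S_6]$. Let $\sigma$ and $\sigma'$ be its first and last visit times in that interval. The node $v$ stays on the path throughout the interval.

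If $\beta_3$ is visited in blocks 5 or 6, then $\sigma'\ge S_3$. To see this, note that either $v$ is the last node of $\beta_3$ and is the node visited, or $v$ is an earlier node and was not visited in block 3. Hence

$$\Pr(\sigma'\ge S_2+5l)\ge1/20000.\tag{5}$$

On the event in (5) there are two cases. If $\sigma>S_2+l$, the excursion closed at time $\sigma$ is longer than $l$, so the walk is inadmissible.

Otherwise $D=\sigma'-\sigma\ge4l$. Condition on the block times, on the walk outside $[\sigma,\sigma']$, and on the multiset of excursions of $v$ within it. Permuting these excursions preserves the probability of the trajectory and the values of $v,\sigma,\sigma'$. Their order is therefore uniformly random.

Suppose $v$ has $r_0$ excursions up to time $\sigma$. The subsequent excursions in positions $i<j$ lie in the same loop with probability

$$\prod_{r=r_0+i+1}^{r_0+j}\Bigl(1-\frac1r\Bigr)=\frac{r_0+i}{r_0+j}\ge\frac ij .$$

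The average of $i/j$ over pairs $i<j$ is $1/2$. Thus any two given excursions lie in the same loop with probability at least $1/2$.

Let $D_1,D_2,\dots$ be the lengths of the resulting groups, which sum to $D$. Then $\mathbb E\sum_iD_i^2\ge D^2/2$, so $\mathbb E\max_iD_i\ge D/2$. It follows that $\max_iD_i>D/4\ge l$ with probability at least $1/3$.

By (5), the walk is inadmissible at time $S_6$ with probability at least $1/60000$. Finally,

$$\Pr(S_6>10^5l)\le6e^{-100/6}<10^{-6}.$$

Inadmissibility is permanent, so the walk is inadmissible after $b$ steps with probability at least $1/60000-10^{-6}>2\varepsilon$. ∎
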